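\documentclass[10pt, conference]{IEEEtran}
\usepackage{cite}
\usepackage{amsmath,amssymb,amsfonts}

\newtheorem{theorem}{\bf Theorem}
\newtheorem{lemma}{\bf Lemma}
\newtheorem{proposition}{\bf Proposition}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\arsinh}{arsinh}
\newcommand{\E}{\mathbb{E}}

\begin{document}

\title{Optimal Additive Privacy Masks for Multivariable Linear Cloud-Based Control}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study a multivariable linear plant, with nondegenerate Gaussian process noise and linearly independent outputs, that is stabilized by a given linear time-invariant controller in the cloud. Privacy loss is the mutual information rate between the state and the uploaded data. The client adds independent noise processes of finite average power to the uplink and the downlink. These masks may be non-Gaussian, nonstationary and correlated in time. We show that the infimum of the privacy loss is the open-loop instability plus the frequency average of $\sum_i\log(1+|\lambda_i(L)|)$, where $L$ is the loop transfer matrix. For noiseless sensors, we determine exactly when a downlink mask is needed to approach this limit. Finally, we characterize the whole trade-off between privacy and quadratic control cost, and show that stationary Gaussian masks approach every point of it.
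\end{abstract}

\section{Introduction}
\label{secintro}
A client who outsources feedback control to the cloud exposes the state of its plant in two ways. The cloud reads the measurements, and it also knows the commands that drive the plant. A simple defense is to add noise to both signals. The question is how much privacy such \emph{uplink} and \emph{downlink masks} can provide, and at what control cost.

Noise injection in dynamical systems has been analyzed through differential privacy \cite{leny} and through information measures of the kind used for databases in \cite{sankar}. Tanaka \emph{et al.} \cite{tanaka} minimized the directed information from the plant to the cloud. Fang and Zhu \cite{fang} showed that colored Gaussian noise optimally masks the scalar output of a stable system without feedback. Pedram, Tanaka and Hale \cite{pth} considered mutual information, which counts both directions of a feedback loop. For a scalar plant, a static gain and white Gaussian masks, they found the best noise ratio as the root of a quartic, and they left the multivariable case open. Hayati, van de Wouw and Murguia \cite{hayati} addressed that case with white Gaussian masks and a static transformation of the measurements. Their design minimizes a convex upper bound on the loss and, as they point out, is suboptimal.

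To our knowledge, the optimum of the bidirectional problem has not been determined for multivariable plants, nor for general additive masks on a scalar plant. One obstacle is that feedback carries each mask into the state. Non-Gaussian masks make the state non-Gaussian, so the usual worst-additive-noise argument does not apply.

In this paper, we solve the problem for a fixed stabilizing linear time-invariant controller and all independent additive masks of finite average power. We assume nondegenerate Gaussian process noise and linearly independent outputs. Our conclusions are as follows.
\begin{itemize}
\item[(A)] The infimum of the privacy loss has a closed form in terms of the eigenvalues of the loop transfer matrix (Theorem~\ref{thm1}).
\item[(B)] With noiseless sensors and no downlink mask, singular values replace the eigenvalues. A downlink mask lowers the infimum exactly when the normalized loop is not a normal matrix on a set of frequencies of positive measure (Proposition~\ref{prop1}).
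\item[(C)] The privacy-utility trade-off separates into one finite-dimensional problem per frequency, and stationary Gaussian masks suffice (Theorem~\ref{thm2}).
\item[(D)] Among memoryless masks, white Gaussian ones suffice (Proposition~\ref{prop2}). In the scalar model of \cite{pth}, masks with memory are strictly better whenever the plant pole is nonzero, and they can reduce the loss by an arbitrarily large factor (Proposition~\ref{prop3}).
\end{itemize}

\textbf{Notation}: We write $X^T=(X_1,\dots,X_T)$. The transpose is $(\cdot)^\top$ and the conjugate transpose is $(\cdot)^*$. Logarithms are natural, and $\log^+x=\log\max(1,x)$. In functions of $\omega$, transfer matrices are evaluated at $z=e^{j\omega}$, and $\langle f\rangle=\frac1{2\pi}\int_{-\pi}^{\pi}f\,d\omega$. A transfer matrix is \emph{stable} if it is real-rational and proper with all poles in $|z|<1$. For a square matrix $\Delta$ with eigenvalues $\lambda_i$ and singular values $\sigma_i$, let
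\[
\varphi_\lambda(\Delta)=\sum_i\log(1+|\lambda_i|),\quad
\varphi_\sigma(\Delta)=\sum_i\log(1+\sigma_i).
\]

\section{Problem formulation}
\label{secprob}
The client's plant has state $X_t\in\mathbb R^d$, and the cloud receives $Y_t\in\mathbb R^p$. For $t\ge1$,
\begin{subequations}
\label{eqsys}
\begin{align}
X_t&=AX_{t-1}+B(U_{t-1}+M_t)+W_t,\\
Y_t&=CX_t+Z_t+N_t,
\end{align}
\end{subequations}
with $X_0=0$ and $U_0=0$. The cloud computes $U=K(z)Y$ with a causal, finite-dimensional, linear time-invariant controller that starts at rest. Its state matrix is $A_K$, which is empty for a static gain. The process noise $W_t\sim\mathcal N(0,\Sigma_W)$ and the sensor noise $Z_t\sim\mathcal N(0,\Sigma_Z)$ are i.i.d.\ sequences.

\textbf{Standing assumptions}: $\Sigma_W\succ0$, $\Sigma_Z\succeq0$, $C$ has full row rank, and all eigenvalues of the closed-loop state matrix lie in $|z|<1$. Neither the plant nor the controller has to be stable.

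The downlink mask $M$ and the uplink mask $N$ are \emph{admissible} if they have zero mean, the four processes $M,N,W,Z$ are mutually independent, and
\begin{equation}
\label{eqpower}
\sup_T\frac{\Pi_T}{T}<\infty,\qquad \Pi_T\triangleq\sum_{t=1}^T\E\big[|M_t|^2+|N_t|^2\big].
\end{equation}
Their laws are otherwise arbitrary. Independence rules out cancelling $N$ through $M$, which would require the client to run the controller itself.

For weights $Q,R\succeq0$, put
\[
I_T=I(X^T;Y^T),\quad J_T=\sum_{t=1}^T\E[X_t^\top QX_t+U_t^\top RU_t].
\]
The privacy loss is $I_\infty=\limsup I_T/T$ and the control cost is $J_\infty=\limsup J_T/T$. By data processing, $I_T$ bounds the information about $X^T$ in any estimate computed from $Y^T$.

The \emph{scalar model} of \cite{pth} has $A=a$, $B=C=1$, $K=k\neq0$, $\Sigma_W=w$, $\Sigma_Z=0$, $Q=q$ and $R=r$. We take $w,q>0$ and $|a+k|<1$. The masks in \cite{pth} are white and Gaussian. The Kalman estimates used there are an invertible function of the uploaded data, so the two definitions of privacy loss agree.

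\section{Main Results}

\subsection{Performance metrics in the frequency domain}
Let $D_t=BM_t+W_t$, $E_t=N_t+Z_t$ and $\xi_t=(D_t,E_t)$. Define
\[
G(z)=C(I-z^{-1}A)^{-1},\qquad H(z)=z^{-1}BK(z).
\]
The loop transfer matrix and the open-loop instability are
\begin{align*}
L&=GH=C(zI-A)^{-1}BK(z),\\
\Lambda&=\sum\nolimits_i\log^+|\lambda_i(A)|+\sum\nolimits_i\log^+|\lambda_i(A_K)|.
\end{align*}
Let $F_0$ be the stable closed-loop transfer matrix from $\xi$ to $(Q^{1/2}X,R^{1/2}U)$.

Let $\mathcal S$ be the set of pairs $S=(S_M,S_N)$ of Hermitian matrices with $S_M\succeq0$ and $S_N\succ0$. Write $S_D=\Sigma_W+BS_MB^\top$, $S_E=\Sigma_Z+S_N$ and $S_\xi=\diag(S_D,S_E)$, and set
\begin{align}
\ell_\omega(S)&=\tfrac12\log\det(I+S_E^{-1}GS_DG^*)\nonumber\\
&\quad+\tfrac12\log\det(I+S_D^{-1}HS_EH^*),\label{eqell}\\
c_\omega(S)&=\tr(F_0S_\xi F_0^*).
\end{align}
Formula \eqref{eqell} is defined at all but finitely many frequencies.

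We call admissible masks \emph{regular Gaussian} if they are stationary and Gaussian, with bounded spectral densities $S(\omega)=(S_M(\omega),S_N(\omega))$ such that $S_N(\omega)\succeq\epsilon I$ for some $\epsilon>0$. Their performance follows from Szeg\H{o}'s theorem.

\begin{lemma}
\label{lem1}
For regular Gaussian masks,
\[
I_\infty=\Lambda+\langle\ell_\omega(S(\omega))\rangle,\qquad J_\infty=\langle c_\omega(S(\omega))\rangle.
\]
\end{lemma}

\subsection{Joint design of the two masks}
Increasing $S_E$ lowers the first term of \eqref{eqell} and raises the second, while $S_D$ has the opposite effect. Our first theorem gives the limit imposed by this conflict.

\begin{theorem}
\label{thm1}
Under the standing assumptions, the infimum of $I_\infty$ over all admissible masks is
\begin{equation}
\label{eqfloor}
I^\star=\Lambda+\frac1{2\pi}\int_{-\pi}^{\pi}\sum_{i=1}^p\log\big(1+|\lambda_i(L(e^{j\omega}))|\big)\,d\omega .
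\end{equation}
The infimum over regular Gaussian masks is the same.
\end{theorem}

The value $I^\star$ depends on neither $\Sigma_W$ nor $\Sigma_Z$.

Some growth condition such as \eqref{eqpower} is necessary. In the scalar model, let all $D_t$ and $E_t$ be independent Gaussian variables of variance $w\rho^{2t}$, with $\rho>1$. Dividing the signals by $\rho^t$ gives a loop with white noises and parameters $(a/\rho,k/\rho)$. By Lemma~\ref{lem1}, its privacy loss tends to zero as $\rho\to\infty$.

\subsection{Necessity of the downlink mask}
In the scalar model with $w>0$, it is optimal to omit the downlink mask \cite{pth}. In higher dimensions, the answer depends on the normalized loop
\[
\tilde L=\Sigma_W^{-1/2}BK(z)C(zI-A)^{-1}\Sigma_W^{1/2}.
\]

\begin{proposition}
\label{prop1}
Let $\Sigma_Z=0$. The infimum of $I_\infty$ over admissible masks with $M=0$ is
\begin{equation}
I^\circ=\Lambda+\langle\varphi_\sigma(\tilde L)\rangle .
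\end{equation}
Moreover, $I^\circ=I^\star$ if and only if $\tilde L(e^{j\omega})$ is a normal matrix for almost every $\omega$.
\end{proposition}

Scalars are normal, which explains the finding in \cite{pth}. For $d\geq2$ the condition is restrictive. Consider a single input and a static gain with $BKC\ne0$. Then $\tilde L$ has rank one, and normality forces $KC(zI-A)^{-1}$ to be a multiple of $B^\top\Sigma_W^{-1}$. Expanding in $z^{-1}$ shows that $KC$ must be a left eigenvector of $A$.

The gap can be arbitrarily large. For $A=0$, $B=C=\Sigma_W=I_2$ and $K=\left[\begin{smallmatrix}0&\kappa\\0&0\end{smallmatrix}\right]$, we have $I^\star=0$ and $I^\circ=\log(1+|\kappa|)$.

\subsection{Connection to Bode's sensitivity integral}
The function $\det(I-L)$ is the ratio of the closed-loop and open-loop characteristic polynomials. Jensen's formula therefore gives Bode's identity $\langle\log|\det(I-L)^{-1}|\rangle=\Lambda$, and \eqref{eqfloor} becomes
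\[
I^\star=\Big\langle\sum\nolimits_i\log\frac{1+|\lambda_i(L)|}{|1-\lambda_i(L)|}\Big\rangle .
\]
For $p=1$, let $\mathsf S=1/(1-L)$ be the sensitivity and $\mathsf T=1-\mathsf S$ the complementary sensitivity. Bode's integral is $\langle\log|\mathsf S|\rangle$, whereas
\begin{equation}
I^\star=\big\langle\log(|\mathsf S|+|\mathsf T|)\big\rangle .
\end{equation}
In particular, a single-output loop with $L\not\equiv0$ has $I^\star>0$ even if the plant and the controller are stable.

\subsection{The optimal privacy-utility trade-off}
For $\beta\ge0$, let $V(\beta)$ be the infimum of $I_\infty+\beta J_\infty$ over all admissible masks. Let $J^0$ be the control cost without masks, and define
\begin{equation}
\label{eqv}
v_\beta(\omega)=\inf_{S\in\mathcal S}\big[\ell_\omega(S)+\beta c_\omega(S)\big].
\end{equation}

\begin{theorem}
\label{thm2}
Under the standing assumptions, for every $\beta\ge0$ and every $\gamma>J^0$,
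\begin{align}
V(\beta)&=\Lambda+\langle v_\beta\rangle,\label{eqV}\\
\inf\{I_\infty:J_\infty\le\gamma\}&=\max_{\beta\ge0}\,[V(\beta)-\beta\gamma],\label{eqdual}
\end{align}
where the infimum is over admissible masks. Both values are approached by regular Gaussian masks. The same statements hold if $M=0$ is imposed on the masks and $S_M=0$ in \eqref{eqv}.
\end{theorem}

We call admissible masks \emph{memoryless} if all the vectors $M_t,N_t$, $t\ge1$, are independent. They need not be Gaussian or identically distributed.

\begin{proposition}
\label{prop2}
For $\beta\geq0$, the infimum of $I_\infty+\beta J_\infty$ over memoryless masks is
\begin{equation}
\label{eqwhite}
V_{\rm ml}(\beta)=\Lambda+\inf_{S\in\mathcal S,\ S\text{ real}}\langle\ell_\omega(S)+\beta c_\omega(S)\rangle,
\end{equation}
and it is approached by white Gaussian masks. In both \eqref{eqv} and \eqref{eqwhite}, regarded as problems in the variable $S_\xi$, every local minimizer is global.
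\end{proposition}

Thus the design in \cite{pth} is optimal among all memoryless masks. To see what memory gains in the scalar model, put
\[
\theta=|e^{j\omega}-a|^2,\qquad \nu=\frac{2\beta wk^2(q+r\theta)}{|e^{j\omega}-a-k|^2}.
\]

\begin{proposition}
\label{prop3}
In the scalar model,
\begin{equation}
\label{eqscalar}
I^\star=\big\langle\log(|e^{j\omega}-a|+|k|)\big\rangle,
\end{equation}
and the following statements hold.
\begin{itemize}
\item[(i)] If $\beta>0$ or $|a|\ne1$, then $V(\beta)$ is attained by $M=0$ and a stationary Gaussian $N$ with spectral density $w\alpha(\omega)$, where $\alpha(\omega)$ is the unique positive root of
\begin{equation}
\label{eqcubic}
k^2\theta\alpha^2+\nu\alpha(1+\theta\alpha)(1+k^2\alpha)=1.
\end{equation}
\item[(ii)] If $a\ne0$, then $V(\beta)<V_{\rm ml}(\beta)$ for every $\beta\ge0$.
\item[(iii)] If $a=1$ and $k=-\epsilon$, then as $\epsilon\searrow0$,
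\[
I^\star\sim\frac{\epsilon}{\pi}\log\frac1\epsilon,\qquad V_{\rm ml}(0)\sim\frac34(2\epsilon^2)^{1/3}.
\]
In particular, $V_{\rm ml}(0)/I^\star\to\infty$.
\end{itemize}
\end{proposition}

\section{Proofs}
For a proper transfer matrix such as $G$, the calligraphic letter $\mathcal G$ denotes the lower triangular block Toeplitz matrix of its zero-state response over $T$ steps. This correspondence preserves products. We omit the superscript $T$ on stacked signals.

\subsection{Proof of Lemma~\ref{lem1}}
We begin with facts that hold for all admissible masks. From \eqref{eqsys},
\[
(I-z^{-1}A-HC)X=D+HE,\quad (I-L)Y=GD+E.
\]
The factors on the left equal $I$ at $z=\infty$, so their Toeplitz matrices have determinant one. The map $(X,Y)\mapsto(D,E)$ is unit lower triangular in the order $X_1,Y_1,X_2,\dots$. Hence
\begin{equation}
\label{eqIT}
I_T=h(D+\mathcal HE)+h(\mathcal GD+E)-h(D)-h(E).
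\end{equation}
The first three entropies are finite, since each argument is square integrable and has an independent nondegenerate Gaussian summand, $W$ or $\mathcal GW$. Here we use that $C$ has full row rank. If $h(E)=-\infty$, including when $E$ has no density, then $I_T=\infty$.

We next use left coprime factorizations \cite{vidyasagar}. There are stable square matrices $P_G,P_H$, equal to $I$ at $z=\infty$, such that
\[
F_1=P_H\,[\,I\ \ H\,],\qquad F_2=P_G\,[\,G\ \ I\,]
\]
are stable and have stable right inverses. The zeros of $\det P_G$ and $\det P_H$ in $|z|>1$ are the poles of $G$ and $H$ there, with multiplicity. Closed-loop stability makes $(C,A)$ detectable, and it makes the realization of $BK(z)$ stabilizable and detectable. These poles are therefore the eigenvalues of $A$ and $A_K$ in $|z|>1$. By Jensen's formula,
\begin{equation}
\langle b\rangle=\Lambda,\qquad b(\omega)\triangleq\log|\det P_G\det P_H|.
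\end{equation}
The Toeplitz matrices of $P_G$ and $P_H$ have determinant one, so \eqref{eqIT} becomes
\begin{equation}
\label{eqIF}
I_T=h(\mathcal F_1\xi)+h(\mathcal F_2\xi)-h(\xi).
\end{equation}
The right inverses are bounded on the unit circle, and their Toeplitz matrices are bounded uniformly in $T$. Thus there is $\kappa>0$ such that, for $m=1,2$ and all $\omega$ and $T$,
\begin{equation}
\label{eqkappa}
F_mF_m^*\succeq\kappa I,\qquad \mathcal F_m\mathcal F_m^\top\succeq\kappa I.
\end{equation}
Consequently the function
\begin{equation}
\label{eqf}
f_\omega(S)=\frac12\sum_{m=1}^2\log\det(F_mS_\xi F_m^*)-\frac12\log\det S_\xi
\end{equation}
is jointly continuous on $[-\pi,\pi]\times\mathcal S$. Substitution gives $f_\omega=\ell_\omega+b(\omega)$ at all but finitely many $\omega$.

A random initial state can change the entropy rate at the output of a filter \cite{derpich}. The next lemma controls this effect. Call a random vector \emph{$\epsilon$-smooth} if it is distributed as the sum of an $\mathcal N(0,\epsilon I)$ vector and an independent vector. By \eqref{eqkappa}, if $\xi$ is $\epsilon$-smooth, then $\mathcal F_1\xi$ and $\mathcal F_2\xi$ are $\kappa\epsilon$-smooth.

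\begin{lemma}
\label{lem2}
Let $\eta,\eta'$ be square-integrable random vectors whose difference lies in a fixed subspace of dimension $n$. If $\eta$ is $\epsilon$-smooth, then
\[
h(\eta')\le h(\eta)+\tfrac n2\log\big(1+\E|\eta'|^2/\epsilon\big).
\]
\end{lemma}
\begin{IEEEproof}
Use orthonormal coordinates along and perpendicular to the subspace, so that $\eta'_\perp=\eta_\perp$. Subadditivity and the Gaussian maximum entropy bound give
\[
h(\eta')\le h(\eta_\perp)+\tfrac n2\log(2\pi e\,\E|\eta'|^2).
\]
Conditioning also on the second summand of $\eta$ shows that $h(\eta_\parallel|\eta_\perp)\ge\frac n2\log(2\pi e\epsilon)$. The chain rule finishes the proof.
\end{IEEEproof}

Now let the masks be regular Gaussian, and extend $\xi$ to a two-sided stationary process. On $1\le t\le T$, the stationary response of $F_m$ differs from $\mathcal F_m\xi$ by an initial-state response. This difference lies in a subspace of bounded dimension and has bounded second moment. For $m=0$, we obtain the formula for $J_\infty$.

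For $m=1,2$, both responses have second moment $O(T)$. By \eqref{eqkappa}, both are $\epsilon'$-smooth for some $\epsilon'>0$ independent of $T$. Lemma~\ref{lem2}, used in both directions, shows that their entropies differ by $O(\log T)$. A stationary Gaussian process whose spectral density $\Phi$ is bounded and uniformly positive definite has entropy rate $\frac12\langle\log\det(2\pi e\Phi)\rangle$ \cite{wiener}. Applying this to the three terms of \eqref{eqIF} gives
\[
I_T/T\to\langle f_\omega(S(\omega))\rangle=\Lambda+\langle\ell_\omega(S(\omega))\rangle .
\]

\subsection{Proof of Theorem~\ref{thm1} and Proposition~\ref{prop1}}
Theorem~\ref{thm2} is proved independently in the next subsection. Given its case $\beta=0$, it remains to compute $v_0$. For a complex matrix $\Phi$, let
\[
\psi(\Phi)=\tfrac12\log\det(I+\Phi\Phi^*)=\tfrac12\log\det(I+\Phi^*\Phi).
\]
Part (ii) below is classical, the inequality being a case of Weyl's \cite{weyl}. We include a short proof.

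\begin{lemma}
\label{lem3}
(i) If the product $\Phi_1\Phi_2$ is square, then
\[
\inf_{P\succ0}\big[\psi(\Phi_1P^{1/2})+\psi(P^{-1/2}\Phi_2)\big]=\varphi_\sigma(\Phi_1\Phi_2).
\]
(ii) For square $\Delta$, $\varphi_\sigma(\Delta)\ge\varphi_\lambda(\Delta)$, with equality if and only if $\Delta$ is normal. Moreover,
\[
\inf_{P\succ0}\varphi_\sigma(P^{-1/2}\Delta P^{1/2})=\varphi_\lambda(\Delta).
\]
\end{lemma}
\begin{IEEEproof}
For unitary $O$, write $O+\Phi_1\Phi_2=[O\ \ \Phi_1][I\ \ \Phi_2^*]^*$. The Cauchy--Binet formula and the Cauchy--Schwarz inequality give
\begin{equation}
\label{eqcs}
\log|\det(O+\Phi_1\Phi_2)|\le\psi(\Phi_1)+\psi(\Phi_2).
\end{equation}
Equality requires $[O\ \ \Phi_1]$ and $[I\ \ \Phi_2^*]$ to have proportional maximal minors. They then have the same row space, which means that $O^*\Phi_1=\Phi_2^*$.

(i) For the lower bound, apply \eqref{eqcs} to $\Phi_1P^{1/2}$ and $P^{-1/2}\Phi_2$, with $O$ the unitary polar factor of $\Phi_1\Phi_2$. For the upper bound, put $\Delta_1=\Phi_1^*\Phi_1+\epsilon I$, $\Delta_2=\Phi_2\Phi_2^*+\epsilon I$, and
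\[
\Delta_3=(\Delta_1^{1/2}\Delta_2\Delta_1^{1/2})^{1/2},\quad P=\Delta_1^{-1/2}\Delta_3\Delta_1^{-1/2}.
\]
Both $\Delta_1P$ and $P^{-1}\Delta_2$ are similar to $\Delta_3$, so the objective is at most $\log\det(I+\Delta_3)$. As $\epsilon\to0$, the eigenvalues of $\Delta_3^2$ tend to those of $\Phi_1^*\Phi_1\Phi_2\Phi_2^*$. The nonzero ones are the squares of the nonzero singular values of $\Phi_1\Phi_2$.

(ii) By Schur's theorem, we may take $\Delta$ upper triangular. Let $O$ be the diagonal unitary matrix of the phases of its diagonal entries, and let $\Delta=O_1|\Delta|$ be a polar decomposition. With $\Phi_1=O_1|\Delta|^{1/2}$ and $\Phi_2=|\Delta|^{1/2}$, \eqref{eqcs} reads $\varphi_\lambda(\Delta)\le\varphi_\sigma(\Delta)$. If equality holds, then $O^*\Delta=\Phi_2^*\Phi_2$ is Hermitian and triangular, so $\Delta$ is diagonal. Conversely, a normal matrix has $\sigma_i=|\lambda_i|$. Finally, for $P^{1/2}=\diag(\epsilon,\epsilon^2,\dots)$, the matrix $P^{-1/2}\Delta P^{1/2}$ tends to the diagonal part of $\Delta$ as $\epsilon\to0$.
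\end{IEEEproof}

By Lemma~\ref{lem3}, every $S\in\mathcal S$ satisfies
\begin{align}
\ell_\omega(S)&=\psi(S_E^{-1/2}GS_D^{1/2})+\psi(S_D^{-1/2}HS_E^{1/2})\label{eqpsi}\\
&\ge\varphi_\sigma(S_E^{-1/2}LS_E^{1/2})\ge\varphi_\lambda(L).\nonumber
\end{align}
Conversely, take $S=(\tau P_1,\tau P_2)$ with $P_1,P_2\succ0$. Since $\tau BP_1B^\top\preceq S_D$, we have $B^\top S_D^{-1}B\preceq(\tau P_1)^{-1}$. Hence
\begin{align*}
\limsup_{\tau\to\infty}\ell_\omega(S)&\le\psi(P_2^{-1/2}GBP_1^{1/2})\\
&\quad+\psi(P_1^{-1/2}z^{-1}KP_2^{1/2}).
\end{align*}
The infimum of the right side over $P_1$ is $\varphi_\sigma(P_2^{-1/2}LP_2^{1/2})$, and the infimum of that over $P_2$ is $\varphi_\lambda(L)$. Thus $v_0=\varphi_\lambda(L)$, which proves Theorem~\ref{thm1}.

If $S_M=0$ and $\Sigma_Z=0$, then $S_D=\Sigma_W$, and $S_E$ is an arbitrary positive definite matrix. Apply Lemma~\ref{lem3}(i) to \eqref{eqpsi} with $P=S_E$, $\Phi_1=\Sigma_W^{-1/2}H$ and $\Phi_2=G\Sigma_W^{1/2}$. The infimum is $\varphi_\sigma(\tilde L)$. Since $\tilde L$ and $L$ have the same nonzero eigenvalues, Lemma~\ref{lem3}(ii) completes the proof of Proposition~\ref{prop1}.

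\subsection{Proof of Theorem~\ref{thm2}}
The converse needs a variant of the Gaussian extremality theorem of Anantharam, Jog and Nair \cite{ajn}, with fixed Gaussian components and a quadratic cost. Our proof uses the normalization of Aras, Courtade and Zhang \cite{acz}. It also borrows from Liu and Viswanath \cite{liu} the idea of combining first-order optimality conditions with a Gaussian interpolation.

Let $\mu_1,\dots,\mu_n,\zeta_1,\dots,\zeta_n$ be independent zero-mean real random vectors. Assume that $\mu_i$ has finite covariance $R_i$ and that $\zeta_i\sim\mathcal N(0,\Omega_i)$ with $\Omega_i\succ0$. For given matrices $B_i$, let $\eta$ be the vector with blocks $\eta_i=B_i\mu_i+\zeta_i$. For matrices $\Theta_1,\Theta_2$ of full row rank and $Q_i\succeq0$, define
\[
\mathcal J(\mu)=h(\Theta_1\eta)+h(\Theta_2\eta)-h(\eta)+\sum\nolimits_i\tr(Q_iR_i).
\]
Let $\mathcal J_{\rm g}(S_1,\dots,S_n)$ be its value when $\mu_i\sim\mathcal N(0,S_i)$. With $\Sigma=\diag(\Omega_i+B_iS_iB_i^\top)$, the gradient of $\mathcal J_{\rm g}$ in $S_i$ is
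\begin{equation}
\label{eqgrad}
\Psi_i=Q_i-\tfrac12B_i^\top\Gamma_iB_i,
\end{equation}
where $\Gamma_i$ is the $i$th diagonal block of
\[
\Gamma=\Sigma^{-1}-\sum\nolimits_{m=1}^2\Theta_m^\top(\Theta_m\Sigma\Theta_m^\top)^{-1}\Theta_m .
\]

\begin{lemma}
\label{lem4}
Suppose that $S_i\succeq0$, $\Psi_i\succeq0$ and $\Psi_iS_i=0$ for all $i$. Then $\mathcal J(\mu)\ge\mathcal J_{\rm g}(S_1,\dots,S_n)$ for every $\mu$ as above.
\end{lemma}
\begin{IEEEproof}
Replace $\eta$ by $\Sigma^{-1/2}\eta$ and $\Theta_m$ by $(\Theta_m\Sigma\Theta_m^\top)^{-1/2}\Theta_m\Sigma^{1/2}$. This adds the same constant to $\mathcal J$ and $\mathcal J_{\rm g}$, so it leaves $\Psi_i$ unchanged. We may therefore assume $\Sigma=I$ and $\Theta_m\Theta_m^\top=I$.

Let $\mathsf D(\cdot)$ be the relative entropy with respect to the standard Gaussian law. We have $h(\eta)=\frac12\E|\eta|^2-\mathsf D(\eta)+\text{const}$, and likewise for $\Theta_m\eta$. By independence, \eqref{eqgrad} and $\Psi_iS_i=0$,
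\begin{equation}
\label{eqgap}
\mathcal J-\mathcal J_{\rm g}=\sum_i\tr(\Psi_iR_i)+\mathsf D(\eta)-\sum_{m=1}^2\mathsf D(\Theta_m\eta).
\end{equation}
For $0<s<1$, let $\eta(s)=\sqrt s\,\eta+\sqrt{1-s}\,\eta^0$, where $\eta^0$ is an independent standard Gaussian vector. Let $p_s$ be its density, and put $\rho=\nabla\log p_s(\eta(s))$ and $u=\rho+\eta(s)$. De Bruijn's identity for the Ornstein--Uhlenbeck flow \cite{bgl} states that
\[
\mathsf D(\eta)=\int_0^1\E|u|^2\,\frac{ds}{2s},
\]
and this quantity is finite here. The same identity applies to $\Theta_m\eta$, because $\Theta_m\eta^0$ is standard Gaussian. The score of a marginal is the conditional expectation of the corresponding component of the score. So for $\Theta_m\eta$, the vector $u$ is replaced by $\E[\Theta_mu\mid\Theta_m\eta(s)]$, whose second moment is at most $\E|\Theta_mu|^2$. The blocks $u_i$ are independent and have zero mean. Hence
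\begin{equation}
\label{eqD}
\mathsf D(\eta)-\sum_m\mathsf D(\Theta_m\eta)\ge\sum_i\int_0^1\E[u_i^\top\Gamma_iu_i]\,\frac{ds}{2s}.
\end{equation}

The block $\eta_i(s)$ is the sum of $\sqrt sB_i\mu_i$ and an independent Gaussian vector with covariance $I-sB_iS_iB_i^\top\succ0$. Differentiating its density gives
\[
(I-sB_iS_iB_i^\top)\rho_i=\sqrt sB_i\hat\mu_i-\eta_i(s),
\]
where $\hat\mu_i=\E[\mu_i\mid\eta_i(s)]$. Thus
\[
u_i=B_iy_i,\qquad y_i\triangleq\sqrt s\,\hat\mu_i+sS_iB_i^\top\rho_i .
\]
Since $\Psi_iS_i=0$, we have $y_i^\top\Psi_iy_i=s\hat\mu_i^\top\Psi_i\hat\mu_i$. By \eqref{eqgrad}, $Q_i\succeq0$, $\Psi_i\succeq0$ and Jensen's inequality,
\[
\E[u_i^\top\Gamma_iu_i]=2\E[y_i^\top(Q_i-\Psi_i)y_i]\ge-2s\tr(\Psi_iR_i).
\]
So \eqref{eqD} is at least $-\sum_i\tr(\Psi_iR_i)$, and \eqref{eqgap} is nonnegative.
\end{IEEEproof}

We now prove the lower bound in \eqref{eqV}. Fix $\beta\geq0$ and admissible masks. We may assume $I_\infty<\infty$. Since $I_T$ is nondecreasing in $T$, all terms of \eqref{eqIT} are then finite for every $T$.

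\emph{Step 1: Smoothing the uplink mask.} Fix $\delta>0$. Let $N^0$ be an independent standard white Gaussian process, and replace $E$ by $E'=E+\sqrt\delta N^0$. Primes mark the resulting quantities. By data processing,
\begin{align*}
h(D+\mathcal HE')-h(D+\mathcal HE)&=I(N^0;D+\mathcal HE')\\
&\le I(N^0;E')\\
&=h(E')-h(E).
\end{align*}
The stable matrix $G^+=(I-z^{-1}A)C^\top(CC^\top)^{-1}$ satisfies $GG^+=I$. Thus
\[
\mathcal GD+E'=\mathcal G(W+\sqrt\delta\,\mathcal G^+N^0)+\big(\mathcal G(D-W)+E\big),
\]
and the last term is independent of $(W,N^0)$. Data processing gives
\begin{align*}
h(\mathcal GD+E')-h(\mathcal GD+E)&=I(N^0;\mathcal GD+E')\\
&\le I(N^0;W+\sqrt\delta\,\mathcal G^+N^0)\\
&\le\frac{\delta pT\|\mathcal G^+\|^2}{2\lambda_{\min}(\Sigma_W)}.
\end{align*}
By \eqref{eqIT}, the last expression also bounds $I_T'-I_T$. Moreover, $J_T'-J_T\le\delta pT\|\mathcal F_0\|^2$. Together with \eqref{eqpower}, these bounds give a constant $c_0$, independent of $\delta$ and $T$, such that
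\begin{equation}
\label{eqstep1}
I_T+\beta J_T\ge I_T'+\beta J_T'+\delta\Pi_T-c_0\delta T.
\end{equation}

\emph{Step 2: Passing to a periodic loop.} Realize $F_0,F_1,F_2$ with a common state recursion
\[
\chi_{t+1}=\mathsf A\chi_t+\mathsf B\xi'_t,\qquad\chi_1=0,
\]
where $\mathsf A$ has spectral radius less than one. By \eqref{eqpower}, $\sum_{t\le T}\E|\chi_{t+1}|^2=O(T)$. Hence $\E|\chi_{T+1}|^2$ is bounded along an infinite set of horizons, to which we now restrict $T$.

Restart the recursion from $(I-\mathsf A^{T})^{-1}\chi_{T+1}$, where $\mathsf A^T$ is the $T$th power, and apply the same input. The final state then equals the initial state. The outputs are therefore $\tilde{\mathcal F}_m\xi'$, where $\tilde{\mathcal F}_m$ is the block circulant matrix whose discrete Fourier blocks are
\[
F_m(e^{j\omega_l}),\qquad\omega_l=2\pi l/T,\quad l\in\mathbb Z/T\mathbb Z .
\]
The difference $\tilde{\mathcal F}_m\xi'-\mathcal F_m\xi'$ is an initial-state response. It lies in a subspace of bounded dimension and has bounded second moment. Since $\E|\mathcal F_m\xi'|^2=O(T)$, it follows that $\E|\tilde{\mathcal F}_0\xi'|^2\le J_T'+O(\sqrt T)$.

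The vector $\xi'$ is $\min(\delta,\lambda_{\min}(\Sigma_W))$-smooth. For $m=1,2$, Lemma~\ref{lem2} thus gives $h(\tilde{\mathcal F}_m\xi')\le h(\mathcal F_m\xi')+O(\log T)$. By \eqref{eqIF},
\begin{equation}
\label{eqstep2}
I_T'+\beta J_T'+\delta\Pi_T\ge\mathcal J_T-O(\sqrt T),
\end{equation}
where the implied constant may depend on $\delta$, and
\begin{align*}
\mathcal J_T&=h(\tilde{\mathcal F}_1\xi')+h(\tilde{\mathcal F}_2\xi')-h(\xi')\\
&\quad+\beta\,\E|\tilde{\mathcal F}_0\xi'|^2+\delta\Pi_T .
\end{align*}

\emph{Step 3: Solving the periodic problem.} Up to an additive constant, $\mathcal J_T$ is the functional of Lemma~\ref{lem4} with $n=2$, $\mu_1=M^T$, $\mu_2=N^T$, $\zeta_1=W^T$ and $\zeta_2=(Z+\sqrt\delta N^0)^T$. Indeed, $\tilde{\mathcal F}_1$ and $\tilde{\mathcal F}_2$ have full row rank by \eqref{eqkappa}, and the cross terms in the cost vanish by independence.

For Hermitian $S_M,S_N\succeq0$, define
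\[
g_\omega(S)=(f_\omega+\beta c_\omega)(S_M,S_N+\delta I)+\delta(\tr S_M+\tr S_N).
\]
This function is jointly continuous. It tends to infinity with $\|S\|$, uniformly in $\omega$, because the sum in \eqref{eqf} is bounded below and $\log\det S_\xi$ grows logarithmically. Therefore $g^{\min}(\omega)=\min_Sg_\omega(S)$ exists and is continuous. Also, $g^{\min}\ge b+v_\beta$ almost everywhere.

For each $l$, choose a minimizer $S^l$ of $g_{\omega_l}$, so that $S^{-l}$ is the complex conjugate of $S^l$. This is possible because the filters are real. At $\omega_l\in\{0,\pi\}$, minimize over real pairs only; the gradient is real there. In every case, the first-order conditions on the semidefinite cone hold. That is, the gradients of $g_{\omega_l}$ in $S_M$ and $S_N$ are positive semidefinite, and they annihilate $S^l_M$ and $S^l_N$ respectively.

Let $S_1$ and $S_2$ be the real block circulant covariance matrices with Fourier blocks $S_M^l$ and $S_N^l$. At this point all matrices in \eqref{eqgrad} are block circulant, and the Fourier blocks of $\Psi_1,\Psi_2$ are the gradients just described. So Lemma~\ref{lem4} applies. The Gaussian value of $\mathcal J_T$ at $(S_1,S_2)$ splits over the Fourier blocks, which yields
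\begin{equation}
\label{eqstep3}
\mathcal J_T\ge\sum\nolimits_lg_{\omega_l}(S^l)\ge\sum\nolimits_lg^{\min}(\omega_l).
\end{equation}
Combine \eqref{eqstep1}--\eqref{eqstep3}, divide by $T$, and let $T\to\infty$ along the chosen horizons. We obtain
\[
I_\infty+\beta J_\infty\ge\langle g^{\min}\rangle-c_0\delta\ge\Lambda+\langle v_\beta\rangle-c_0\delta .
\]
Letting $\delta\to0$ proves the lower bound.

\emph{Step 4: Achievability.} Take a dense sequence in $\mathcal S$. At each $\omega\in(0,\pi)$, select the first minimizer of $\ell_\omega+\beta c_\omega$ among its first $n$ terms, and use the complex conjugate at $-\omega$. These spectra are measurable and take finitely many values, so they define regular Gaussian masks. As $n\to\infty$, the integrands decrease almost everywhere to $v_\beta\ge0$, and the first of them is integrable. Lemma~\ref{lem1} and dominated convergence prove \eqref{eqV}.

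\emph{Step 5: The constrained problem.} The inequality ``$\ge$'' in \eqref{eqdual} follows from the definition of $V$. For the reverse, note that the pairs $(I_\infty,J_\infty)$ of regular Gaussian masks form a convex set. Indeed, one can use one spectrum on a symmetric set of frequencies and another on its complement. The range of an atomless finite-dimensional vector measure is convex \cite[Theorem~5.5]{rudin}, so by Lemma~\ref{lem1} every convex combination arises in this way. The masks with $S=(0,\epsilon I)$ have $J_\infty<\gamma$ for small $\epsilon$. Slater's condition therefore holds, and Lagrange duality on this convex set, together with Step~4, gives \eqref{eqdual}.

If $M=0$ is imposed, the same proof applies with $B_1=0$ in Lemma~\ref{lem4} and with $S_M$ omitted throughout.

\subsection{Proof of Proposition~\ref{prop2}}
Achievability follows from Lemma~\ref{lem1}. For the converse, keep Steps~1 and~2. Then apply Lemma~\ref{lem4} with the $2T$ independent blocks $M_t,N_t$.

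Let $S$ minimize $\bar g_T=\frac1T\sum_lg_{\omega_l}$ over real semidefinite pairs, and assign the covariances $S_M,S_N$ to every $t$. The Gaussian functional is invariant under cyclic time shifts. Its gradients in the $T$ covariances of the $M_t$ are therefore equal, and their sum is the gradient of $T\bar g_T$ in $S_M$. The same holds for the $N_t$. The hypotheses of Lemma~\ref{lem4} are thus met, and $\mathcal J_T\ge T\min\bar g_T$.

The functions $\bar g_T$ are uniformly coercive and converge locally uniformly to $\langle g_\omega\rangle$, so their minima converge to its minimum over real pairs. That minimum is at least the right side of \eqref{eqwhite}. Letting $T\to\infty$ and then $\delta\to0$ proves \eqref{eqwhite}.

The last claim follows from geodesic convexity, which was used for Brascamp--Lieb constants in \cite{sra}. For $\Sigma_0,\Sigma_1\succ0$ and $0\le\tau\le1$, let
\[
\Sigma_\tau=\Sigma_0\#_\tau\Sigma_1\triangleq\Sigma_0^{1/2}(\Sigma_0^{-1/2}\Sigma_1\Sigma_0^{-1/2})^\tau\Sigma_0^{1/2}.
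\]
This mean is monotone in both arguments, and for $F$ of full row rank it satisfies \cite{kubo}
\begin{align*}
\Sigma_\tau&\preceq(1-\tau)\Sigma_0+\tau\Sigma_1,\\
F\Sigma_\tau F^*&\preceq(F\Sigma_0F^*)\#_\tau(F\Sigma_1F^*).
\end{align*}
Let $\Sigma_0,\Sigma_1$ be feasible values of $S_\xi$. Then $\Sigma_\tau$ is block diagonal, and its second block strictly exceeds $\Sigma_Z$. Its first block minus $\Sigma_W$ lies between $0$ and a matrix of the form $BS_MB^\top$, so it has that form too. Hence $\Sigma_\tau$ is feasible.

Since $\log\det$ is affine in $\tau$ along such a mean, the two inequalities show that $f_\omega+\beta c_\omega$ at $\Sigma_\tau$ is at most the corresponding convex combination of its endpoint values. The same then holds for its frequency average. If $\Sigma_1$ is strictly better than $\Sigma_0$, so is $\Sigma_\tau$ for every $\tau>0$. Hence $\Sigma_0$ is not a local minimizer.

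\subsection{Proof of Proposition~\ref{prop3}}
Here $L=k/(z-a)$ and $\Lambda=\langle\log|e^{j\omega}-a|\rangle$, so \eqref{eqscalar} follows from Theorem~\ref{thm1}. Put $\alpha=S_N/S_D$ and $\theta'=|e^{j\omega}-a-k|^2$. Direct computation gives
\begin{align*}
\ell_\omega&=\tfrac12\log\Big(1+\frac1{\theta\alpha}\Big)+\tfrac12\log(1+k^2\alpha),\\
c_\omega&=S_D\big[q+rk^2+k^2(q+r\theta)\alpha\big]/\theta'.
\end{align*}
As in \cite{pth}, for fixed $\alpha$ the best choice is $S_M=0$, so that $S_D=w$. Then
\[
2\alpha\frac{\partial}{\partial\alpha}(\ell_\omega+\beta c_\omega)=-\frac1{1+\theta\alpha}+\frac{k^2\alpha}{1+k^2\alpha}+\nu\alpha .
\]
The right side increases strictly from $-1$. If $\theta+\nu>0$, it has exactly one positive zero, which is the root of \eqref{eqcubic}. Under the hypothesis of (i), this root is a positive continuous function of $\omega$. It defines regular Gaussian masks, and (i) follows from Lemma~\ref{lem1} and Theorem~\ref{thm2}.

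For (ii), the infimum in \eqref{eqwhite} is attained at $S_M=0$ and a constant $\alpha\in(0,\infty)$, since the objective diverges at both ends. If $V_{\rm ml}(\beta)=V(\beta)$, this constant solves \eqref{eqcubic} for almost every $\omega$. That is,
\[
(1-k^2\alpha^2\theta)\theta'=2\beta wk^2\alpha(1+k^2\alpha)(q+r\theta)(1+\alpha\theta).
\]
When $a\ne0$, $\theta$ ranges over a nondegenerate interval and $\theta'$ is a nonzero affine function of $\theta$. The equation would then be a polynomial identity in $\theta$. For $\beta=0$ this is impossible because the left side is a nonzero polynomial. For $\beta>0$ it fails at $\theta=(k\alpha)^{-2}$.

For (iii), we have $\Lambda=0$ and $|e^{j\omega}-1|=2\sin(\omega/2)$ on $(0,\pi]$. The difference $1/(2\sin(\omega/2))-1/\omega$ is bounded there, so
\[
I^\star=\frac1\pi\int_0^\pi\log\Big(1+\frac\epsilon\omega\Big)d\omega+O(\epsilon)=\frac\epsilon\pi\log\frac1\epsilon+O(\epsilon).
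\]
The identity $\langle\log(2\cosh x-2\cos\omega)\rangle=x$ for $x\ge0$ gives
\[
V_{\rm ml}(0)=\min_{\alpha>0}\Big[\arsinh\frac1{2\sqrt\alpha}+\frac12\log(1+\epsilon^2\alpha)\Big].
\]
Taking $\alpha=(2\epsilon^2)^{-2/3}$ shows that this is at most $\frac34(2\epsilon^2)^{1/3}$. Both terms therefore tend to zero at the minimizer, where the objective equals $(1+o(1))\frac12(\alpha^{-1/2}+\epsilon^2\alpha)$. The minimum of $\frac12(\alpha^{-1/2}+\epsilon^2\alpha)$ is $\frac34(2\epsilon^2)^{1/3}$, which proves (iii).

\section{Future Work}
We have kept the controller fixed. Formula \eqref{eqfloor} turns its co-design with the masks into a loop-shaping problem, which we have not solved. The same applies to the choice of a measurement transformation as in \cite{hayati}. Singular process noise and non-additive mechanisms, such as the quantizers studied in \cite{weng}, also lie outside our results.

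\end{document}
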